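# Optimal Approximation Ratios Beyond 1 − 1/e for Fractional Budget Allocation in Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fractional influence maximization, in which a budget is split into discounts and each user adopts a product with a probability that depends on the discount received. Bhimaraju, Robson, Varshney and Umrawal state a $(1-1/e)$-approximation for affine activation functions. We determine the optimal ratio for this problem when the influence function is accessed through an oracle. If users adopt with probability at least $\beta$ without a discount, the optimal ratio is

$$\rho(\beta)=1-\sup_{s\ge 2}\frac{(1-1/s)^s}{1+s\beta/(1-\beta)}=1-\frac1e+\frac{\sqrt{2\beta}}{e}+O(\beta).$$

Our algorithm attains $\rho(\beta)-\varepsilon$ for arbitrary nondecreasing activation functions, and it needs the condition on $\beta$ only in an averaged form. Attaining $\rho(\beta)+\varepsilon$ takes exponentially many queries, even for affine functions. We also characterize the concave activation functions for which $1-1/e$ can be beaten, and we find the optimal ratio for the power laws $y^p$ with $0.52\le p<1$. For square-root activation we obtain the ratio $0.914$.

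## 1 Introduction

A firm that advertises through a social network must decide who receives a discount and how large it is. Users who accept the offer start a cascade of adoptions, whose expected size is a monotone submodular function of the initial adopters in the standard diffusion models [1]. When each user gets either a free product or nothing, the greedy algorithm has ratio $1-1/e$. This ratio is optimal [2, 3], and it can now be approached in nearly linear time [4, 5].

Work on partial discounts has aimed at the same ratio. Kempe et al. [1] treat marketing strategies with diminishing returns, and Umrawal et al. [6] give a fast greedy algorithm when the adoption probability equals the discount. Bhimaraju et al. [7] allow affine probabilities $a_vy+b_v$ and state the ratio $1-1/e$ with $O(n^2)$ evaluations of the influence function on $n$ users. Nonconcave responses can be handled with ratio $1-1/e-\varepsilon$ by the methods of [8, 9]. Sun et al. [10] model users who adopt spontaneously and also obtain $1-1/e-\varepsilon$ for the total spread.

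We show that the activation functions often allow a much better ratio. Our main result (Theorems 1 and 3) is that the optimal ratio is $\rho(\beta)$, where $\beta$ measures spontaneous adoption. Applying the earlier guarantees to the gain over spontaneous adoption gives $1-(1-\beta)/e$, an improvement of order $\beta$. The optimal improvement is of order $\sqrt\beta$ (Table 1). For affine functions and fixed $\beta,\varepsilon>0$, we still need only $O(n^2)$ evaluations. Theorem 2 gives gains that come from concavity alone, without spontaneous adoption.

**Table 1: Approximation ratios, rounded down.**

| $\beta$ | 0 | 0.01 | 0.05 | 0.1 | 0.2 | 0.5 |
|---|---|---|---|---|---|---|
| Stated in [7] | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |
| $1-(1-\beta)/e$ | 0.632 | 0.635 | 0.650 | 0.668 | 0.705 | 0.816 |
| $\rho(\beta)$, optimal | 0.632 | 0.682 | 0.738 | 0.777 | 0.828 | 0.916 |

Ratios above $1-1/e$ are known under other hypotheses: bounded curvature of the objective [11], coverage with bounded frequency [12], and budgets that buy a constant fraction of the ground set [13, 14]. The expression $1-(1-1/s)^s$ appears in [12–14], which are the results closest to ours. Our hypotheses can be met through the activation functions alone, for every influence function and every budget.

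Our algorithm follows a non-oblivious ascent direction, an idea of Filmus and Ward [15] that was developed for continuous problems in [16–18]. In the terminology of Pedramfar and Aggarwal [17], we prove new upper-linearizability inequalities. They come from integrating the gradient along paths that follow the dynamics of measured continuous greedy [13], together with a reflection argument. The lower bound adapts Vondrák's symmetry-gap method [19]. A first-order balance condition takes the place of group symmetry, as it does for non-monotone objectives in [20].

Sec. 2 sets up the problem. Sec. 3 gives the algorithm and its guarantees, Sec. 4 proves the lower bounds, and Sec. 5 lists what remains open.

## 2 Mathematical Model

Let $V$ be a set of $n$ users. As in [7], the influence function $\sigma:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, and we can query its values. Its multilinear extension is $\Phi(x)=\mathbb E\,\sigma(S_0)$, where $S_0$ contains each $v$ independently with probability $x_v$.

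User $v$ has a nondecreasing, right-continuous activation function $f_v:[0,u_v]\to[0,1]$. Given a budget $K$, the problem is

$$\mathrm{OPT}=\max\Big\{F(y):\ 0\le y_v\le u_v,\ \sum_v y_v\le K\Big\},\qquad F(y)=\Phi\big((f_v(y_v))_{v\in V}\big).\tag{GFIM}$$

Without loss of generality, $u_v\le K$. We assume that $f_v$ and its inverse $x\mapsto\min\{y:f_v(y)\ge x\}$ can be evaluated, and we count real arithmetic and elementary functions at unit cost. An algorithm has *ratio* $c$ if its output $y$ is always feasible and $\mathbb E F(y)\ge c\,\mathrm{OPT}$.

Put $b_v=f_v(0)$ and $r_v=f_v(u_v)$. For $z\in[0,1]^V$, define

$$G(z)=\Phi\big((b_v+(r_v-b_v)z_v)_{v}\big),\qquad \ell_v=\partial_vG(0)=F(u_ve_v)-F(0),\qquad L=\sum_v\ell_v .$$

Call a multilinear function $H$ on $[0,1]^V$ *admissible* if its first partial derivatives are nonnegative and its second partial derivatives are nonpositive. Both $\Phi$ and $G$ are admissible. An admissible function is monotone and is concave along nonnegative directions, so

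$$H(o)\le H(x)+\langle (o-x)^+,\nabla H(x)\rangle\qquad\text{for all }o,x\in[0,1]^V.\tag{1}$$

In particular, $\mathrm{OPT}\le F(0)+L$. Also $L\le n\,\mathrm{OPT}$. We assume $L>0$, since otherwise $y=0$ is optimal.

**Baseline share.** The *baseline share* of an instance is

$$\beta=\frac{F(0)}{F(0)+L}\in[0,1).$$

It is positive as soon as one user with $\sigma(\{v\})>0$ has $b_v>0$. If $b_v\ge\beta_0r_v$ for all $v$, and in particular if all $b_v\ge\beta_0$, then $\beta\ge\beta_0$. Indeed,

$$F(0)\ge\langle b,\nabla\Phi(b)\rangle\ge\frac{\beta_0}{1-\beta_0}\langle r-b,\nabla\Phi(b)\rangle=\frac{\beta_0}{1-\beta_0}L .$$

**Sampling.** For $S_0$ drawn according to $x$, the difference $\Delta_v=\sigma(S_0\cup\{v\})-\sigma(S_0\setminus\{v\})$ has mean $\partial_v\Phi(x)$, and

$$0\le r_v\Delta_v\le r_v\sigma(\{v\})\le F(u_ve_v)\le\mathrm{OPT}.\tag{2}$$

Thus $n+1$ queries give an unbiased estimate of $\nabla G(z)$ with entries in $[0,\mathrm{OPT}]$. Consequently, $G(z)-G(0)=\int_0^1\langle z,\nabla G(tz)\rangle\,dt$ has an unbiased estimate in $[0,n\,\mathrm{OPT}]$. By Hoeffding's inequality, we can select the best of $J$ allocations, up to an expected loss of $\varepsilon\,\mathrm{OPT}$, in time $\mathrm{poly}(n,J,1/\varepsilon)$.

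In the independent cascade and linear threshold models no oracle is needed. One live-edge simulation gives an unbiased estimate of $\Delta_v$ in $[0,n]$, and $r_v\le\mathrm{OPT}$. So (2) holds with an extra factor $n$, and all sample sizes grow by a factor of at most $n^2$.

**A remark on [7].** The proof in [7] uses that all activation probabilities but one are $0$ or $1$. This can fail when some $b_v>0$, and the guarantee stated for their algorithm can then fail too.

Take disjoint out-stars on $M+1$ and $M$ nodes, and one more node $w$ with an edge to the center of the larger star. All edge probabilities are $1$. Let $K=1$, let $f_w(y)=1-\eta+\eta y$ for a small $\eta>0$, and let $f_v(y)=y$ otherwise. Their rule spends the whole budget on the larger center and obtains at most $M+2$. Choosing the smaller center gives $M+(1-\eta)(M+2)$, so the ratio can approach $1/2$. Our proofs do not use their theorem.

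## 3 Approximation algorithm with guarantees above 1 − 1/e

The algorithm maintains a distribution over discounts for each user. Fix $\varepsilon\in(0,1/2]$ and let $m=\lceil n/\varepsilon\rceil$. For $j=0,\dots,m$, *level* $j$ of user $v$ has probability $x_{vj}=b_v+(r_v-b_v)j/m$ and cost $c_{vj}=\min\{y:f_v(y)\ge x_{vj}\}$. Define

$$Q=\Big\{\pi\ge0:\ \sum_j\pi_{vj}=1\ \text{for all }v,\ \ \sum_{v,j}c_{vj}\pi_{vj}\le K\Big\},$$

$$z_v(\pi)=\sum_j\frac jm\,\pi_{vj},\qquad y_v(\pi)=\sum_jc_{vj}\pi_{vj}.$$

Round the activation probabilities of an optimal allocation down to levels. This gives an integral point $\pi^o\in Q$, and $o=z(\pi^o)$ satisfies

$$\mathrm{OPT}\ge G(o)\ge\mathrm{OPT}-L/m\ge(1-\varepsilon)\mathrm{OPT}.\tag{3}$$

Alg. 1 is online gradient ascent with the standard adaptive step size [21]. The new ingredient is the vector field $D$ that it follows, which we construct in the proofs.

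> **Algorithm 1: Non-oblivious ascent for (GFIM)**
>
> **Input:** a nonempty face $Q'$ of $Q$, a sampler for a field $D$, and an integer $N$.
>
> **Output:** a point of $Q'$.
>
> 1. Choose any $\pi^1\in Q'$.
> 2. For $i=1,\dots,N$:
>    - Draw $g_i$ with mean $D(\pi^i)$, and put $\Gamma_i=\sum_{j\le i}\|g_j\|^2$.
>    - Let $\pi^{i+1}$ be the Euclidean projection of $\pi^i+\eta_ig_i$ onto $Q'$, where $\eta_i=\sqrt{n/\Gamma_i}$. If $\Gamma_i=0$, do not move.
> 3. Return $\pi^i$ for a uniformly random $i\in\{1,\dots,N\}$.

**Theorem 1.** *For arbitrary nondecreasing activation functions, (GFIM) has a randomized algorithm with ratio $\rho(\beta)-\varepsilon$, where $\beta$ is the baseline share of the instance and need not be known.*

1. *The running time is $\mathrm{poly}(n,1/\varepsilon)$ if all $f_v$ are concave, and $(n/\varepsilon)^{O(1/\varepsilon)}$ in general.*
2. *If all $f_v$ are affine and a bound $0<\beta_0\le\beta$ is known, then $O(n^2/(\beta_0\varepsilon^2))$ queries suffice for the ratio $\rho(\beta_0)-\varepsilon$.*

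We need three lemmas. The first is the usual regret bound.

**Lemma 1.** *If $\mathbb E\|g_i\|^2\le B$ for all $i$, then the output $\pi$ of Alg. 1 satisfies $\mathbb E\langle D(\pi),\pi'-\pi\rangle\le2\sqrt{nB/N}$ for every fixed $\pi'\in Q'$.*

*Proof.* Rounds with $\Gamma_i=0$ contribute nothing. In the other rounds, projection does not increase the distance to $\pi'$, so

$$\langle g_i,\pi'-\pi^i\rangle\le\frac{\|\pi^i-\pi'\|^2-\|\pi^{i+1}-\pi'\|^2}{2\eta_i}+\frac{\eta_i}{2}\|g_i\|^2 .$$

The squared diameter of $Q$ is at most $2n$, the $\eta_i$ are nonincreasing, and $\sum_i\|g_i\|^2/\sqrt{\Gamma_i}\le2\sqrt{\Gamma_N}$. Hence the right sides sum to at most $2\sqrt{n\Gamma_N}$. Take expectations, apply Jensen's inequality, and divide by $N$. ∎

Let $q(z)=(1-z)^{1/z}$, with $q(0)=1/e$, and put

$$k(z)=z\,q(z),\qquad \kappa(\alpha)=\max_{0\le z\le1/2}\big(k(z)-\alpha z\big).$$

**Lemma 2.** *The function $k$ is concave on $[0,1]$, with $k(1/2)=1/8$ and $k'(1/2)=\alpha_0:=(2\ln2-1)/4$.*

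*Proof.* Write $q=e^{-A}$, where $A(z)=\sum_{j\ge0}z^j/(j+1)$. Then $q'\le0$ and $q''=q\,(A'^2-A'')$. The coefficient of $z^j$ in $A'^2$ is a sum of $j+1$ terms, each at most $(j+1)/(j+2)$. The coefficient of $z^j$ in $A''$ is $(j+1)(j+2)/(j+3)$, which is larger. So $q''\le0$, and $k''=2q'+zq''\le0$. The two values follow by substitution. ∎

The same series gives the expansion of $\rho$. With $\lambda=\beta/(1-\beta)$ and $z=1/s$, we have

$$1-\rho(\beta)=\sup_{0<z\le1/2}\frac{q(z)}{1+\lambda/z}.\tag{4}$$

Since $q(z)\le e^{-1}/(1+z/2)$, this is at most $e^{-1}/(1+\sqrt{2\lambda})$. In particular, $\rho(\beta)>1-1/e$ for every $\beta>0$. For small $\beta$, the choice $z=\sqrt{2\lambda}$ attains this bound up to $O(\beta)$.

The next lemma is the main step.

**Lemma 3.** *For each $\alpha\in[0,1]$ there is a field $D^\alpha$ such that, for all $z,o\in[0,1]^V$,*

$$\langle D^\alpha(z),o-z\rangle\ge(1-\alpha)G(o)+\alpha G(0)-G(z)-\kappa(\alpha)L.\tag{5}$$

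*Moreover, $0\le D^\alpha_v\le\ell_v$, and $O(n)$ queries give an unbiased estimate of $D^\alpha(z)$ with entries in $[0,\mathrm{OPT}]$.*

*Proof.* **A path ending at $z$.** For $t\in(0,1]$, let

$$\gamma_v(t)=\big(1-(1-z_v)t^{-z_v}\big)^+,$$

and extend this continuously to $t=0$. Then $\gamma(1)=z$, and $\gamma_v(t)=0$ for $t<q(z_v)$. For all but finitely many $t$,

$$z_v(1-\gamma_v(t))=t\gamma_v'(t)+z_v\mathbf 1[t<q(z_v)].\tag{6}$$

Let $H$ be admissible with $\partial_vH\le\ell_v$ for all $v$, and define

$$P^{\alpha,H}_v(z)=\int_\alpha^1(1-\gamma_v(t))\,\partial_vH(\gamma(t))\,dt .$$

Since $o_v(1-\gamma_v)\ge(o_v-\gamma_v)^+$, inequality (1) gives

$$\langle P^{\alpha,H}(z),o\rangle\ge(1-\alpha)H(o)-\int_\alpha^1H(\gamma(t))\,dt .$$

By (6) and integration by parts,

$$\begin{aligned}\langle P^{\alpha,H}(z),z\rangle&\le\int_\alpha^1t\,\frac{d}{dt}H(\gamma(t))\,dt+\sum_v\ell_vz_v(q(z_v)-\alpha)^+\\&=H(z)-\alpha H(\gamma(\alpha))-\int_\alpha^1H(\gamma(t))\,dt+\sum_v\ell_v(k(z_v)-\alpha z_v)^+ .\end{aligned}$$

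Subtracting, and using $H(\gamma(\alpha))\ge H(0)$, we obtain

$$\langle P^{\alpha,H}(z),o-z\rangle\ge(1-\alpha)H(o)+\alpha H(0)-H(z)-\sum_v\ell_v(k(z_v)-\alpha z_v)^+.\tag{7}$$

**The case $\alpha\ge\alpha_0$.** By Lemma 2, $k(z)-\alpha z$ is nonincreasing on $[1/2,1]$. Its maximum on $[0,1]$ is therefore $\kappa(\alpha)\ge0$, and $D^\alpha=P^{\alpha,G}$ satisfies (5).

**The case $\alpha<\alpha_0$.** Here coordinates with $z_v>1/2$ can cost too much in (7), so we also use the reflected function

$$G^*(z)=G(\mathbf 1-z)+\langle\ell,z\rangle .$$

We have $\partial_vG^*(z)=\ell_v-\partial_vG(\mathbf 1-z)\in[0,\ell_v]$ and $\partial_u\partial_vG^*(z)=\partial_u\partial_vG(\mathbf 1-z)\le0$. So $G^*$ is admissible. Put $P^*(z)=\ell-P^{0,G^*}(\mathbf 1-z)$. Applying (7) to $G^*$, with parameter $0$ and the points $\mathbf 1-z$ and $\mathbf 1-o$, gives

$$\langle P^*(z),o-z\rangle\ge G(o)-G(z)-\sum_v\ell_v\,k(1-z_v).$$

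By Lemma 2, $k(z_v)+k(1-z_v)\le1/4$. Averaging with (7) for $G$ and parameter $0$ shows that $D^0=(P^{0,G}+P^*)/2$ satisfies

$$\langle D^0(z),o-z\rangle\ge G(o)-G(z)-L/8 .$$

Now let $D^\alpha=\frac{\alpha}{\alpha_0}D^{\alpha_0}+(1-\frac{\alpha}{\alpha_0})D^0$. Since $\kappa(\alpha_0)=1/8-\alpha_0/2$, this field satisfies (5) with $1/8-\alpha/2$ in place of $\kappa(\alpha)$. Taking $z=1/2$ in the definition of $\kappa$ shows that $1/8-\alpha/2\le\kappa(\alpha)$, which proves (5).

**Estimation.** If $\gamma$ denotes the path ending at $\mathbf 1-z$, then

$$P^*_v(z)=\int_0^1\big[\gamma_v(t)\,\partial_vG(0)+(1-\gamma_v(t))\,\partial_vG(\mathbf 1-\gamma(t))\big]\,dt .$$

So in both cases $D^\alpha_v$ is a nonnegative combination of values of $\partial_vG$ with total weight at most $1$. Sample $t$ in each integral and use (2). ∎

**Proof of Theorem 1.** Let $\lambda=\beta/(1-\beta)=G(0)/L$, and suppose $1-\rho(\beta)\le\alpha\le1$. By (4), $k(z)-\alpha z\le\alpha\lambda$ on $[0,1/2]$, so $\kappa(\alpha)L\le\alpha G(0)$. Lemma 3 now gives

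$$\langle D^\alpha(z),o-z\rangle\ge(1-\alpha)G(o)-G(z).$$

Run Alg. 1 with the field $D_{vj}(\pi)=\frac jmD_v^\alpha(z(\pi))$. It satisfies

$$\langle D(\pi),\pi^o-\pi\rangle=\langle D^\alpha(z(\pi)),o-z(\pi)\rangle .$$

Entry $(v,j)$ of its estimate lies in $[0,\mathrm{OPT}]$ and has mean at most $\ell_v$. We may therefore take $B=(m+1)L\cdot\mathrm{OPT}\le n(m+1)\mathrm{OPT}^2$. With $N=\lceil4n^2(m+1)/\varepsilon^2\rceil$, Lemma 1 and (3) yield

$$\mathbb E\,G(z(\pi))\ge(1-\alpha-2\varepsilon)\mathrm{OPT}\qquad\text{whenever }\pi^o\in Q'.\tag{8}$$

We try every multiple $\alpha$ of $\varepsilon$ in $[0,1]$. One of them lies in $[1-\rho(\beta),\,1-\rho(\beta)+\varepsilon]$. We select among all resulting allocations by sampling, as in Sec. 2. After rescaling $\varepsilon$, it remains to convert $\pi$ into a feasible allocation with expected loss $O(\varepsilon)\mathrm{OPT}$.

**Concave functions.** Take $Q'=Q$ and output $y(\pi)$. This allocation is feasible, and Jensen's inequality gives $f_v(y_v(\pi))\ge\sum_j\pi_{vj}x_{vj}$. Hence $F(y(\pi))\ge G(z(\pi))$.

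**Affine functions.** Here we can take $m=1$, because a fractional point $\pi^o\in Q$ then represents the optimum exactly. Use the single value $\alpha=1-\rho(\beta_0)$. Since $L\le\mathrm{OPT}/\beta_0$, it suffices to run $N=\lceil8n/(\beta_0\varepsilon^2)\rceil$ rounds of $O(n)$ queries each. This proves part 2.

**Arbitrary functions.** We combine partial enumeration [22] with pipage rounding [12, 23]. Let $h=\lceil1/\varepsilon\rceil$. If $n\le h$, enumerate all choices of levels.

Otherwise, consider the following procedure, which is used only in the analysis. Start from $w=0$. Then, $h$ times, choose an unused user $v$ maximizing $o_v\partial_vG(w)$ and set $w_v=o_v$. Let $W$ be the set of chosen users. The $h$ increments of $G$ sum to at most $\mathrm{OPT}$, and partial derivatives only decrease. So the final $w$ satisfies

$$o_v\,\partial_vG(w)\le\varepsilon\,\mathrm{OPT}\qquad(v\notin W).$$

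The algorithm enumerates the at most $(n(m+1))^h$ possibilities for $(W,w)$. For each, it computes estimates $d_v$ of $\partial_vG(w)$ that are all accurate to within $\varepsilon\,\mathrm{OPT}$ with probability at least $1-\varepsilon$. It then tries each number $(j/m)d_v$ as a threshold $\theta$. The face $Q'$ fixes the users in $W$ at their levels in $w$, and allows any other user $v$ only the levels with $(j/m)d_v\le\theta$. Empty faces are skipped.

Consider the correct $(W,w)$, accurate estimates, and $\theta=\max_{v\notin W}o_vd_v\le2\varepsilon\,\mathrm{OPT}$. Then $\pi^o\in Q'$, so (8) applies. Moreover, every allowed level $j$ of a user $v\notin W$ satisfies

$$(j/m)\,\partial_vG(w)\le3\varepsilon\,\mathrm{OPT}.\tag{9}$$

To round $\pi$, replace each $\pi_v$ by a cheapest distribution on the allowed levels with the same mean $z_v$. This linear program has two equality constraints, so we may assume that at most two levels are used. Between those two levels, the cost is a nondecreasing affine function of $z_v$. If its slope is zero, raise $z_v$ to the upper level.

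While two coordinates lie strictly between their levels, consider the segment on which one rises and the other falls at constant total cost. The function $G$ is convex on this segment, because it is multilinear with nonpositive mixed derivatives. Move to one of the two endpoints, with probabilities that preserve the mean. This does not decrease $\mathbb E\,G$, and it puts at least one more coordinate on a level.

At most one coordinate $v\notin W$ remains, and we round it down. Since $z\ge w$, the loss is at most $3\varepsilon\,\mathrm{OPT}$ by (9). Paying each user the cost of its level is feasible and gives $F(y)\ge G(z)$ for the rounded $z$. ∎

Concavity helps even when $\beta=0$. The *elasticity* of a concave activation function $f$ on $[0,u]$ is the least $p\ge0$ such that $yf'_+(y)\le pf(y)$ on $(0,u)$. It is always at most $1$.

**Theorem 2.** *Suppose all $f_v$ are concave. Given $p$, the following ratios are attainable in time $\mathrm{poly}(n,1/\varepsilon)$.*

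1. *If every $f_v$ has elasticity at most $p\in(0,1]$, the ratio $1-p/e-\varepsilon$.*
2. *If $p\in[1/2,1)$ and $f_v(y)=\psi_v(y^p)$ with each $\psi_v$ concave and nondecreasing, the ratio $\mu(p)-\varepsilon$, where*
$$\mu(p)=1-\max_{s>1}\,(1-s^{-p})^s .$$

Part 2 covers the curves $\min\{1,ay^p\}$, $y^p/(a+y^p)$ and $1-e^{-ay^p}$. Numerically, $\mu(1/2)=0.9141\ldots$.

*Proof.* We first show that the ratio $1-e^{-T}-\varepsilon$ is attainable whenever

$$\int_0^{f_v(\mathbb EY)}\frac{dx}{\mathbb E(f_v(Y)-x)^+}\ge T\tag{10}$$

holds for every $v$ and every finitely supported random variable $Y\in[0,u_v]$ with $\mathbb Ef_v(Y)>0$. Here $1/0=\infty$.

For $\pi\in Q$, let $M_v(x)=\sum_j\pi_{vj}(x_{vj}-x)^+$, and let $\gamma_v$ solve

$$\gamma_v'=M_v(\gamma_v),\qquad\gamma_v(0)=0 .$$

The function $M_v$ is nonnegative and piecewise linear, and it vanishes at $1$. So $\gamma_v$ is explicitly computable and stays in $[0,1]$.

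We claim that $\gamma_v(T)\le f_v(y_v(\pi))$. If $M_v(0)=0$, then $\gamma_v\equiv0$. Otherwise $T=\int_0^{\gamma_v(T)}dx/M_v(x)$. Let $Y$ equal $c_{vj}$ with probability $\pi_{vj}$. Then $\mathbb EY=y_v(\pi)$ and $M_v(x)\le\mathbb E(f_v(Y)-x)^+$, so the claim follows from (10). Consequently, $\Phi(\gamma(T))\le F(y(\pi))$.

Define the field

$$D_{vj}(\pi)=\int_0^Te^{t-T}(x_{vj}-\gamma_v(t))^+\,\partial_v\Phi(\gamma(t))\,dt .$$

By (1) and the differential equation,

$$\begin{aligned}\langle D(\pi),\pi^o-\pi\rangle&\ge\int_0^Te^{t-T}\Big[G(o)-\Phi(\gamma(t))-\frac{d}{dt}\Phi(\gamma(t))\Big]dt\\&=(1-e^{-T})G(o)-\Phi(\gamma(T))+e^{-T}\Phi(0)\\&\ge(1-e^{-T})G(o)-F(y(\pi)).\end{aligned}$$

Sampling $t$ with density proportional to $e^t$ and using (2) gives an unbiased estimate of $D(\pi)$ with entries in $[0,\mathrm{OPT}]$. Run Alg. 1 on $Q$ with the same $N$ as in (8). By Lemma 1 and (3), $\mathbb EF(y(\pi))\ge(1-e^{-T}-2\varepsilon)\mathrm{OPT}$, and we rescale $\varepsilon$.

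It remains to verify (10), and we drop the index $v$. If $Y$ is constant, the integral is infinite. Otherwise $\mathbb EY$ is interior to the domain, and we rescale discounts so that $\mathbb EY=1$.

**Part 1.** The integral is unchanged when $f$ is multiplied by a positive constant, so assume $f(1)=1$. Let $a=f'_+(1)\le p$. Concavity gives $f(Y)\le1-a+aY$, and hence

$$\mathbb E(f(Y)-x)^+\le(1-a-x)^++a\le\max\{1-x,\,p\}.$$

Integrating the reciprocal over $[0,1]$ proves (10) with $T=1+\ln(1/p)$.

**Part 2.** Let $X=Y^p$ and $M(x)=\mathbb E(X-x)^+$. If $\psi$ attains its maximum at $1$, then $\mathbb E(f(Y)-x)^+\le f(1)-x$ on $[0,f(1)]$, and the integral is infinite. Otherwise $\psi$ is strictly increasing on $[0,1]$. Concavity gives $\mathbb E(\psi(X)-\psi(x))^+\le\psi'_+(x)M(x)$. A change of variables then shows that the integral in (10) is at least $\int_0^1dx/M(x)$.

The function

$$J(h)=h^{1/p}\int_0^1\frac{dx}{h-x}=h^{1/p}\ln\frac{h}{h-1}$$

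tends to infinity at both ends of $(1,\infty)$. Let $h$ minimize it, and put $T=J(h)$. The substitution $s=h^{1/p}$ shows that $1-e^{-T}=\mu(p)$. The equation $J'(h)=0$ reads

$$h^{1/p}\int_0^1\frac{dx}{(h-x)^2}=\frac{T}{ph}.\tag{11}$$

Put

$$M_*(x)=\frac{h-x}{h^{1/p}},\qquad\Psi(\xi)=\int_0^1\frac{(\xi-x)^+}{M_*(x)^2}\,dx .$$

We claim that $\Psi(\xi)\le T\xi^{1/p}$ for all $\xi\ge0$. On $[1,\infty)$ the function $\Psi$ is affine. It has $\Psi(h)=Th^{1/p}$ and, by (11), slope $Th^{1/p-1}/p$. So it is the tangent at $h$ to the convex function $T\xi^{1/p}$, and the claim holds for $\xi\ge1$. For $\xi\le1$, substitute $x=\xi t$. Since $M_*$ is decreasing and $1/p\le2$, we get $\Psi(\xi)\le\xi^2\Psi(1)\le T\xi^{1/p}$.

Finally, $1/M\ge2/M_*-M/M_*^2$ and $\mathbb EX^{1/p}=1$. Therefore

$$\int_0^1\frac{dx}{M(x)}\ge2T-\mathbb E\Psi(X)\ge T. \qquad ∎$$

## 4 Matching lower bounds

The lower bounds hold even when all users have the same activation function $f$. Say that *$c$ cannot be beaten for $f$* if, for every $\varepsilon>0$, any randomized algorithm with ratio $c+\varepsilon$ on these instances needs $e^{\Omega(n)}$ queries for infinitely many $n$.

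**Theorem 3.**

1. *For every $\beta\in[0,1)$, the ratio $\rho(\beta)$ cannot be beaten for $f(y)=\beta+(1-\beta)y$ on $[0,1]$.*
2. *For $p\in[0.52,1)$, the ratio $\mu(p)$ cannot be beaten for $f(y)=y^p$ on $[0,1]$. For $p=1/2$, the ratio $\sqrt2-1/2=0.9142\ldots$ cannot be beaten.*
3. *The ratio $1-1/e$ cannot be beaten for any concave $f$ of elasticity $1$.*

Thus Theorem 1 is optimal for every $\beta$. Together with Theorem 2, part 3 shows that a concave activation function allows a constant ratio above $1-1/e$ exactly when its elasticity is less than $1$. All three parts follow from one construction.

**Lemma 4.** *Let $f$ be a concave activation function, let $s\ge2$, and let $y_1$ satisfy $r:=f(y_1)>b:=f(0)$. Put*

$$\lambda=\frac b{r-b},\qquad \bar x=f(y_1/s),\qquad\bar z=\frac{\bar x-b}{r-b}.$$

*Then $1-(1-\bar z)^s/(1+s\lambda)$ cannot be beaten for $f$.*

*Proof.* By continuity, we may assume that $s$ is rational.

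**A function of two variables.** By mollification, choose smooth functions $\theta$ and $\zeta$ that vanish at $0$ and have the following properties.

- The function $\theta:[0,1]\to[0,1+\lambda]$ is nondecreasing and concave, and is uniformly close to $\min\{x,r\}/(r-b)$.
- The function $\zeta:[0,1+\lambda]\to[0,1)$ is convex with $0\le\zeta'\le1$, and is uniformly close to $(t-\lambda)^+$. A small shift to the right before mollifying keeps it below $1$.

Writing $t_i=\theta(x_i)$ and $\zeta_i=\zeta(t_i)$, define the smooth function

$$g(x_1,x_2)=(t_1-\zeta_1)+(s-1)(t_2-\zeta_2)+1-(1-\zeta_1)(1-\zeta_2)^{s-1}$$

on $[0,1]^2$. Its partial derivatives are

$$\begin{aligned}\partial_1g&=\theta'(x_1)\Big(1-\zeta'(t_1)\big[1-(1-\zeta_2)^{s-1}\big]\Big),\\ \partial_2g&=(s-1)\,\theta'(x_2)\Big(1-\zeta'(t_2)\big[1-(1-\zeta_1)(1-\zeta_2)^{s-2}\big]\Big).\end{aligned}$$

Because $s\ge2$, both are nonnegative and nonincreasing in both variables. On the diagonal,

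$$\partial_2g(x,x)=(s-1)\,\partial_1g(x,x).\tag{12}$$

As the mollification errors tend to zero,

$$g(r,b)\to1+s\lambda,\qquad g(\bar x,\bar x)\to1+s\lambda-(1-\bar z)^s.\tag{13}$$

**Flattening near the diagonal.** Use the coordinates $w=(x_1+(s-1)x_2)/s$ and $d=x_1-x_2$. The function $\varphi(w)=g(w,w)$ is nondecreasing and concave. By (12), the derivative of $g$ in $d$ vanishes at $d=0$. Taylor's formula therefore gives $g=\varphi(w)+d^2R$, with $R$ smooth on the square. For $\delta\in(0,1)$, set

$$\hat\varphi(w)=\varphi(w)+C\delta(3w-w^2),\qquad\hat g=\hat\varphi(w)+\big((|d|-\delta)^+\big)^2R .$$

The function $\hat g$ is continuously differentiable, and it equals $\hat\varphi(w)$ when $|d|\le\delta$. When $|d|>\delta$,

$$\hat g=g+(\delta^2-2\delta|d|)R+C\delta(3w-w^2).$$

The middle term has first and second partial derivatives of size $O(\delta)$. With respect to $(x_1,x_2)$, the first partial derivatives of $3w-w^2$ are at least $1/s$, and the second ones are at most $-2/s^2$. So for a large enough $C$, independent of $\delta$, the gradient of $\hat g$ is nonnegative and nonincreasing on the whole square. Also $\hat g(0,0)=0$, and $\hat g\to g$ uniformly as $\delta\to0$.

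**The instances.** Take a large $n$ with $n/s$ an integer, and let $K=ny_1/s$. For $A\subset V$ with $|A|=n/s$, define

$$\sigma_A(S)=\hat g\Big(\frac{|S\cap A|}{|A|},\frac{|S\setminus A|}{n-|A|}\Big),\qquad\sigma_0(S)=\hat\varphi(|S|/n).$$

These functions are nonnegative, monotone and submodular. Giving $y_1$ to each user in $A$ is feasible. By the law of large numbers, the optimum for $\sigma_A$ is therefore at least $\hat g(r,b)-o(1)$.

Let $A$ be uniformly random and fix $S$. At the argument of $\hat g$ above, $w=|S|/n$ and $x_1-w=(1-1/s)d$. Hoeffding's inequality for sampling without replacement gives

$$\Pr[\sigma_A(S)\ne\sigma_0(S)]\le\Pr\big[|x_1-w|>\delta/2\big]\le2e^{-\delta^2n/(2s)}.$$

Consider an algorithm that makes at most $e^{\delta^2n/(4s)}$ queries. Treat the random set $S_0$ activated by its output as one more query. When the algorithm runs on $\sigma_0$, its queries are independent of $A$. By a union bound, with probability $1-o(1)$ it makes the same queries and receives the same answers on $\sigma_A$.

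On $\sigma_0$, the concavity and monotonicity of $\hat\varphi$ and $f$ show that every feasible $y$ has value

$$\mathbb E\,\hat\varphi(|S_0|/n)\le\hat\varphi\Big(\frac1n\sum_vf(y_v)\Big)\le\hat\varphi(\bar x).$$

Hence, for some $A$, the algorithm has ratio at most $\hat g(\bar x,\bar x)/\hat g(r,b)+o(1)$. Choose the mollification errors small and then $\delta$ small. The lemma follows from (13). ∎

**Proof of Theorem 3.** For part 1, take $y_1=1$. Then $\lambda=\beta/(1-\beta)$ and $\bar z=1/s$, and we optimize over $s\ge2$.

For part 2, take $y_1=1$ again. Lemma 4 gives the bound $1-(1-s^{-p})^s$ for every $s\ge2$. For $p=1/2$, take $s=2$. For $p\ge0.52$, we must show that the maximum defining $\mu(p)$ is attained at some $s=h^{1/p}\ge2$.

Equation (11) is equivalent to $\omega(h)=p$, where $\omega(h)=(h-1)\ln\frac h{h-1}$ is increasing. So we need $\omega(2^p)\le p$. This holds at $p=0.52$, where $\omega(2^p)<0.519$. For larger $p$, writing $t=2^p$, we have

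$$\frac{d}{dp}\,\omega(2^p)=\Big(t\ln\frac t{t-1}-1\Big)\ln2<1,$$

because $t\ln\frac t{t-1}$ is decreasing and is less than $2$ at $t=\sqrt2$. So the inequality persists.

For part 3, fix $s\ge2$ and a small $\eta>0$. Choose $y_1$ with $y_1f'_+(y_1)>(1-\eta)f(y_1)$. Concavity gives

$$t\le\frac{f(ty_1)}{f(y_1)}\le t+\eta\qquad(0\le t\le1).$$

As $\eta\to0$, we get $\lambda\to0$ and $\bar z\to1/s$, so the bound in Lemma 4 tends to $1-(1-1/s)^s$. Now let $s\to\infty$. ∎

The case $f(y)=y$ of this construction also applies to choosing $cn$ out of $n$ elements. It shows that the ratio $1-(1-c)^{1/c}$ of [13, 14] is optimal for every rational $c\le1/2$. Filmus et al. [14] prove this when $1/c$ is an integer.

## 5 Conclusion

In the value-oracle model, the optimal ratio for fractional influence maximization is $\rho(\beta)$, both for affine activation functions and for arbitrary nondecreasing ones. It exceeds $1-1/e$ whenever $\beta>0$. Among concave functions, elasticity decides whether $1-1/e$ can be beaten.

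Our algorithms are randomized and lose an additive $\varepsilon$, so the deterministic greedy algorithm of [7] remains preferable for affine functions with zero intercepts. Our lower bounds concern oracle access, and an explicitly given independent cascade network might allow still better ratios. We also leave open the exact ratio for a general concave function, and whether $\rho(\beta)-\varepsilon$ can be reached in time $\mathrm{poly}(n,1/\varepsilon)$ without concavity.

## References

[1] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[2] G. L. Nemhauser, L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

[3] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[4] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236.

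[5] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.

[6] A. K. Umrawal, V. Aggarwal, C. J. Quinn. Fractional budget allocation for influence maximization. CDC, 2023.

[7] A. Bhimaraju, E. W. Robson, L. R. Varshney, A. K. Umrawal. Fractional budget allocation for influence maximization under general marketing strategies. arXiv, July 2024.

[8] T. Soma, Y. Yoshida. Maximizing monotone submodular functions over the integer lattice. arXiv:1503.01218.

[9] M. Feldman, A. Karbasi. Continuous submodular maximization: beyond DR-submodularity. arXiv:2006.11726.

[10] L. Sun, A. Chen, P. S. Yu, W. Chen. Influence maximization with spontaneous user adoption. arXiv:1906.02296.

[11] M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.

[12] A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

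[13] M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.

[14] Y. Filmus, R. Schwartz, A. V. Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. arXiv:2411.05553.

[15] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

[16] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML, 2022.

[17] M. Pedramfar, V. Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. NeurIPS, 2024.

[18] V. Aggarwal, D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

[19] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

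[20] The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[21] F. Orabona. A modern introduction to online learning. arXiv:1912.13213.

[22] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 2004.

[23] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
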